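# Top eigenpair of diluted Wishart matrices with degree cutoffs: a staircase of detachment thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a lower bound, and a matching upper bound, on the spectral edge from which the top eigenvalue of a diluted covariance matrix $J=X^TX$ has to detach. The $N\times M$ matrix $X$ has fixed aspect ratio, bounded weights, and mean connectivity $q$ diverging at an arbitrary rate. The numbers of nonzero entries per row and per column are capped at comparable values $R$ and $C$, which exceed their means by at least a constant factor. With $L=\log M/\log(2+R/q)$, the edge is a staircase. For $R^h\ll L\ll R^{h+1}$, $h\ge1$, it is given by an explicit Jacobi matrix that describes $h$ nested generations of saturated rows and columns. On each such step we find the exact detachment threshold. The top eigenvector has Gaussian components above it and is localised below it. As a by-product, for bounded weights and in the sense of weak convergence, we prove the Gaussian law conjectured by Budnick et al. and find the sparsity at which it fails.

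## 1. Introduction

Principal Component Analysis succeeds when the largest eigenvalue of a sample covariance matrix stands clear of the eigenvalues produced by noise. In sparse data, a single row or column with unusually many nonzero entries can produce a larger eigenvalue than the signal does. The standard remedy is to cap the number of such entries, either in the model [1] or by discarding the offending rows and columns [2–4].

Budnick, Forer, Vivo, Aufiero, Bartolucci and Caccioli [1] studied $J=X^TX$ under such a cap with the replica method. They assume that the top eigenvalue is isolated, and leave the location of the detachment transition open. Letting the mean connectivity $q$ diverge after the matrix size, they recover the outlier of the noncentral Wishart ensemble and a flat top eigenvector. For fully dense matrices they conjecture Gaussian fluctuations around that eigenvector.

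In this paper we determine how far this dense-limit picture extends, for bounded weights and $q\to\infty$. A cap limits the size of one hub, but it does not prevent the neighbours of a hub from being hubs too. A tree with $h$ generations of hubs appears once $\log M$ is much larger than $R^h\log(2+R/q)$. Such trees give a lower bound on the spectral edge. We prove that no other structure does better, outside the windows in which $h$ changes.

For example, take a square matrix with weights $\pm1$, capped at twice its mean connectivity. The squared signal-to-noise ratio needed for detachment keeps its dense value $1$ as long as $q\gg(\log M)^{1/2}$. It is $1+\sqrt2$ for $(\log M)^{1/3}\ll q\ll(\log M)^{1/2}$. It then climbs through infinitely many steps to $3+2\sqrt2$, which is its value in the order of limits used in [1].

The paper is organised as follows. Section 2 reviews earlier work, and section 3 defines the model and states the results. Section 4 locates the edge, and section 5 treats the top eigenpair. Section 6 evaluates the thresholds in the dense limit, and section 7 concludes. Appendix A bounds the norm of shallow trees, and Appendix B computes some averages.

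## 2. Literature review

For dense matrices, an outlier detaches through the BBP transition [5]. The rectangular additive case was solved in [6]. The transition has been proved for supercritically sparse noise [7], and discontinuous versions have been found in dense ensembles [8].

For sparse matrices without cutoffs, the edge is governed by single vertices of large degree. Krivelevich and Sudakov [9] showed this for Erdős–Rényi graphs. The dense edge survives for $q\gg\log M$ [10, 11]. The outliers created by single hubs were located in [12, 13], in the rectangular case in [14], and at constant degree in [15]. The reduction of a hub to a Jacobi matrix comes from [13], and it underlies our step $h=1$.

For matrices with active cutoffs, the known bounds give the order of the norm, but not its constant [2–4]; see also [16] for tensors. To our knowledge the constant, and its dependence on $M$, had not been determined. At fixed connectivity, the top eigenpair has been analysed by replica and cavity methods in [1, 17, 18], and with a planted signal in [19, 20]. Entrywise central limit theorems for eigenvectors are available for mean degrees of at least logarithmic order [21].

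Our proofs borrow several tools: the Ihara–Bass argument of [10, 11, 13], the IMS localisation formula [22], the splitting of very sparse graphs into a forest and a matching [23], the universality of tree averages [24], and the spectral measure in the direction of a spike [25].

## 3. Formulation of the problem

Let $\alpha=\sqrt{N/M}$ be fixed and $f=q/\sqrt{NM}\le1$. The unconstrained matrix has entries $Y_{ij}=c^0_{ij}K_{ij}$. The $c^0_{ij}$ are Bernoulli variables of mean $f$, the weights $K_{ij}$ have law $p(K)$, and all are independent. The constrained matrix is $X_{ij}=c_{ij}K_{ij}$, where the pattern $c$ is obtained in either of two ways.

- *Conditioning*, the microcanonical model of [1]. The pattern has the law of $c^0$ given the event $\mathcal A$ that all row sums are at most $R$ and all column sums at most $C$.
- *Trimming*, as in [2, 3]. Every row or column of $c^0$ that exceeds its cutoff is set to zero.

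The results hold for both. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $J=X^TX$. Let $v$ be a top eigenvector with $|v|^2=M$ and $\sum_jv_j\ge0$, and let $T(u)$ be the empirical distribution of its components.

We give rows the type $s=+$ and columns the type $s=-$. Their mean degrees are $d_+=q/\alpha$ and $d_-=\alpha q$, and their cutoffs are $D_+=R$ and $D_-=C$. Put $m=\langle K\rangle$, which we may take nonnegative, and $\sigma^2=\langle K^2\rangle-fm^2$. The parameters $q,R,C$ and $p(K)$ may depend on $M$, subject to three assumptions.

- **(A1)** $q\to\infty$, at any rate.
- **(A2)** $D_s\ge(1+\eta)d_s$ for a fixed $\eta>0$. The ratio $C/R$ converges in $(0,\infty)$, and $q/R$ converges.
- **(A3)** $|K|\le\zeta$ for a fixed $\zeta$, and $\liminf\mathbb P(|K|>\zeta-\varepsilon)>0$ for every $\varepsilon>0$. The variance $\sigma^2$ has a positive limit.

Limits of random quantities are in probability, limits of distributions are weak, and "whp" means with probability tending to one. Writing $e_N,e_M$ for the normalised all-ones vectors, we split $X$ into signal and noise,

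$$X=\bar X+W,\qquad \bar X=\langle Y\rangle=qm\,e_Ne_M^T .\tag{1}$$

Since $\bar X$ has rank at most one, $\lambda_2\le\|W\|^2$.

In units of $R$, the largest and the typical squared lengths of a row or column are

$$a_s=\lim\zeta^2D_s/R,\qquad b_s=\lim\sigma^2d_s/R,\qquad a_s>b_s\ge0 .$$

For $h\in\{0,1,\dots,\infty\}$, let $\mathcal J_h^s$ be the Jacobi matrix on the sites $0,1,2,\dots$ with zero diagonal and couplings

$$(\mathcal J_h^s)_{k,k+1}=\begin{cases}\sqrt{a_{s_k}},&k<h,\\ \sqrt{b_{s_k}},&k\ge h,\end{cases}\qquad s_k=(-1)^ks .\tag{2}$$

Set $\Lambda_h=\max_s\|\mathcal J_h^s\|^2$. This sequence is nondecreasing. It starts at the Marchenko–Pastur edge $\Lambda_0=(\sqrt{b_+}+\sqrt{b_-})^2$ and converges to $\Lambda_\infty=(\sqrt{a_+}+\sqrt{a_-})^2$. Finally, let

$$\ell=\log(2+R/q),\qquad L=(\log M)/\ell .$$

We say that the model is *on step* $h\ge1$ if $R^h\ll L\ll R^{h+1}$. It is on step $0$ if $L\ll R$, and on step $\infty$ if $L\gg R^h$ for every $h$.

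**Theorem 1 (the edge).** *Assume (A1)–(A3). Fix $\varepsilon>0$ and an integer $h\ge0$.*

*(i) If $h=0$ or $L\gg R^h$, then whp $\lambda_2\ge(\Lambda_h-\varepsilon)R$.*

*(ii) If $L\ll R^{h+1}$, then whp $\|W\|^2\le(\Lambda_h+\varepsilon)R$. With $\Lambda_\infty$ in place of $\Lambda_h$, this holds with no condition on $L$.*

*In particular, on step $h\in\{0,1,\dots,\infty\}$ both $\lambda_2/R$ and $\|W\|^2/R$ converge to $\Lambda_h$.*

The signal-to-noise ratio is $\theta=m\sqrt q/\sigma$. With $\vartheta=\max(\theta,1)$, the dense theory [6] predicts the top eigenvalue and the squared overlap

$$\lambda_*=\sigma^2q\,(\vartheta^2+\vartheta^{-2}+\alpha+\alpha^{-1}),\qquad \rho^2=\frac{1-\vartheta^{-4}}{1+\alpha^{-1}\vartheta^{-2}} .\tag{3}$$

**Theorem 2 (the top eigenpair).** *Assume (A1)–(A3), and let $\theta$ converge in $[0,\infty]$. Let the model be on step $h\in\{0,1,\dots,\infty\}$, with $\Lambda_h>0$. Then*

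$$\lambda_1=(1+o(1))\max(\lambda_*,\Lambda_hR).\tag{4}$$

*(a) If $\liminf\lambda_*/(\Lambda_hR)>1$, then $\lambda_1$ is isolated, and the empirical distribution of $(v_j-\rho)/\sqrt{1-\rho^2}$ converges to $\mathcal N(0,1)$.*

*(b) If $\limsup\lambda_*/(\Lambda_hR)<1$, then $\lambda_2/\lambda_1\to1$ and $M^{-1}\sum_jv_j\to0$. For every $\varepsilon>0$, whp some $o(M)$ components carry a fraction $1-\varepsilon$ of $|v|^2$. In particular $T(u)\to\delta(u)$.*

The condition $\Lambda_h>0$ excludes only step $0$ with $R\gg q$, where the cutoffs are inactive. Matrices without cutoffs are considered in section 6.3.

## 4. Analysis of the spectral edge

The proof of Theorem 1 has five stages. (1) We couple $X$ to $Y$ and single out a small set of exceptional rows and columns. (2) We find nested hubs, which give the lower bound. (3) We bound the noise away from the exceptional set. (4) We bound it near that set. (5) We glue the two bounds together without loss in the constant.

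Let $G$ and $G^0$ be the bipartite graphs of $c$ and $c^0$, on $n=N+M$ vertices. Write

$$A=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},$$

and define $A^0$ and $\bar A$ in the same way from $Y$ and $\bar X$. Fix a small $\varepsilon>0$. Implied constants may depend on all fixed parameters.

### 4.1. Removing the constraint

Consider independent variables in $[0,\beta]$ whose means sum to at most $\mu$. By Bennett's inequality, their sum $\Sigma$ satisfies

$$\mathbb P(\Sigma\ge\mu+t)\le\exp\Big[-\frac t{2\beta}\log\Big(1+\frac t\mu\Big)\Big].\tag{5}$$

Call a vertex $x$ of type $s$ *heavy* if $\sum_y(A^0-\bar A)_{xy}^2>(b_s+\varepsilon)R$. This sum has mean $\sigma^2d_s=(b_s+o(1))R$, which is also $O(q)$. Hence (5) and (A2) give

$$\mathbb P(x\text{ is heavy})+\mathbb P(\deg_{G^0}x\ge D_s-1)\le e^{-\Omega(R\ell)} .\tag{6}$$

We claim that $X$ and $Y$ can be built with the same weights so that $G\subset G^0$ and, for each possible edge $e$,

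$$\mathbb P(e\in G^0\setminus G)\le fe^{-\Omega(R\ell)}.\tag{7}$$

For trimming this follows from (6). For conditioning, the event $\mathcal A$ is decreasing, so Harris' inequality and Strassen's theorem give a coupling with $G\subset G^0$. Moreover,

$$\mathbb P(e\in G)=f\,\mathbb P(G^0\cup\{e\}\in\mathcal A)/\mathbb P(\mathcal A).$$

The event in the numerator holds whenever $\mathcal A$ holds and both endpoints of $e$ have degree below their cutoffs. These are decreasing events, so Harris' inequality and (6) give $\mathbb P(e\in G)\ge f(1-e^{-\Omega(R\ell)})$. This proves (7).

Let $S$ consist of the heavy vertices and the endpoints of edges in $G^0\setminus G$. Since $q=O(R)$,

$$\langle|S|\rangle\le Me^{-\Omega(R\ell)} .\tag{8}$$

### 4.2. Nested hubs and the lower bound

Let $h\ge1$ and $L\gg R^h$, so that $R=o(\log M)$. Fix a type $s$ and a height $t\ge h$, taking $t=h$ if $b_\pm=0$.

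Let $\tau$ be a tree of height $t$ in the complete bipartite graph, with a root of type $s$. Its *inner* vertices are those at depth less than $t$. Let $E_\tau$ be the event that the following hold for $Y$.

- The edges incident to inner vertices are exactly those of $\tau$.
- Each vertex at depth $k<h$ has $D_{s_k}-1$ children, joined to it by weights with $|K|>\zeta-\varepsilon$.
- Each vertex at depth $h\le k<t$ has at most $D_{s_k}-1$ children, and the squared weights joining it to them sum to at least $(b_{s_k}-\varepsilon)R$.

These trees have $R^{O(1)}=M^{o(1)}$ vertices. For a given root, the events $E_\tau$ are disjoint.

**Probability of a tree.** Explore $G^0$ breadth first from a given root. A vertex at depth less than $h$, with cutoff $D$, meets its requirements with conditional probability at least

$$\binom{\Omega(M)}{D-1}\,(\Omega(f))^{D-1}(1-f)^n\ \ge\ e^{-O(R\ell)} .$$

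There are $O(R^{h-1})$ such vertices. A deeper inner vertex fails with conditional probability at most $e^{-\Omega(R)}+M^{-1+o(1)}$. The first term is a Chernoff bound, and the second accounts for edges to vertices already discovered. Since $R^h\ell=o(\log M)$, the sum over trees with the given root satisfies

$$\sum_\tau\mathbb P(E_\tau)\ge\tfrac12e^{-O(R^h\ell)}=M^{-o(1)}.\tag{9}$$

**Restoring the constraint.** Let $\mathcal B_\tau$ be the event that, once the inner vertices are removed, every vertex of $\tau$ at depth $t$ has degree below its cutoff. It is decreasing and independent of $E_\tau$. By (6), it has probability $1-o(1)$.

For trimming, put $\tilde E_\tau=E_\tau\cap\mathcal B_\tau$, an event on which no vertex of $\tau$ is trimmed. For conditioning, let $\tilde E_\tau$ be the event $E_\tau$ for the matrix $X$. We claim that, uniformly over vertex-disjoint trees $\tau,\tau'$,

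$$\mathbb P(\tilde E_\tau)\ge(1-o(1))\mathbb P(E_\tau),\qquad \mathbb P(\tilde E_\tau\cap\tilde E_{\tau'})\le(1+o(1))\mathbb P(E_\tau)\mathbb P(E_{\tau'}).\tag{10}$$

The only entries that enter both $E_\tau$ and $E_{\tau'}$ are $M^{o(1)}$ entries of $c^0$ which both events require to vanish. Thus $\mathbb P(E_\tau\cap E_{\tau'})\le(1+o(1))\mathbb P(E_\tau)\mathbb P(E_{\tau'})$, and (10) follows for trimming.

For conditioning, let $I$ be the set of inner vertices of the one or two trees. Let $\mathcal A_I\supset\mathcal A$ be the event that $G^0$ obeys the cutoffs once $I$ is removed. It is independent of the entries incident to $I$.

If $\mathcal A_I$ holds and $\mathcal A$ fails, then some vertex in $I$ or adjacent to $I$ exceeds its cutoff. This is an increasing event of probability at most $R^{O(1)}e^{-\Omega(R)}$. Harris' inequality therefore gives $\mathbb P(\mathcal A)\ge(1-o(1))\mathbb P(\mathcal A_I)$. It follows that

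$$\mathbb P(E_\tau\cap E_{\tau'}\mid\mathcal A)\le\frac{\mathbb P(E_\tau\cap E_{\tau'})\,\mathbb P(\mathcal A_I)}{\mathbb P(\mathcal A)}\le(1+o(1))\mathbb P(E_\tau\cap E_{\tau'}).$$

For one tree, $E_\tau\cap\mathcal A_I\cap\mathcal B_\tau\subset\mathcal A$. By independence and Harris' inequality, $\mathbb P(E_\tau\cap\mathcal A)\ge\mathbb P(E_\tau)\mathbb P(\mathcal A_I)\mathbb P(\mathcal B_\tau)$. This completes the proof of (10).

**Counting the trees.** Let $Z$ be the number of trees for which $\tilde E_\tau$ holds. There is at most one for each root. If two of them meet, their roots are within distance $2t$ in $G$, whose degrees are $O(R)$. By (9) and (10),

$$\langle Z\rangle\ge M^{1-o(1)},\qquad\langle Z^2\rangle\le R^{O(1)}\langle Z\rangle+(1+o(1))\langle Z\rangle^2 .$$

Hence whp $Z\ge M^{1-o(1)}$, and two of the roots are at distance greater than $2t+1$ in $G$.

**Test vectors.** In one such tree, let $w_y$ be the sum of the squared weights from $y$ to its children. Let $\psi_0$ be the indicator of the root, and define

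$$\psi_{k+1}(y')=\psi_k(y)A_{yy'}/\sqrt{w_y}$$

for each child $y'$ of a vertex $y$ at depth $k$. The vectors $\psi_0,\dots,\psi_t$ are orthonormal. The compression of $A$ to their span is tridiagonal, with zero diagonal and couplings $\sum_y\psi_k(y)^2\sqrt{w_y}$. After division by $\sqrt R$, these couplings are at least those in (2), up to $O(\sqrt\varepsilon)+o(1)$.

The two distant trees give two uncoupled blocks of this kind. So $\sqrt{\lambda_2/R}$ is at least the norm of $\mathcal J_h^s$ restricted to $\{0,\dots,t\}$, up to the same error. Taking $t$ large and $\varepsilon$ small proves Theorem 1(i) for $h\ge1$. The case $h=0$ is proved at the end of Appendix B.

### 4.3. Away from the exceptional set

Put $b'_s=b_s+2\varepsilon$, and let $\Lambda_h'$ be defined as $\Lambda_h$, with $b'$ in place of $b$. Then $\Lambda_h'\to\Lambda_h$ as $\varepsilon\to0$.

The non-backtracking matrix of a real symmetric matrix $H$ is $B_{(x,y),(z,w)}=H_{zw}\mathbb 1_{y=z}\mathbb 1_{x\ne w}$. We use two published facts about it.

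- [10, Lemma 4.1] Suppose $\xi^2\ne H_{xy}^2$ for all $x,y$. Then $\xi$ is an eigenvalue of $B$ if and only if the following matrix is singular:
$$Q(\xi)_{xy}=\delta_{xy}\Big(1+\sum_w\frac{H_{xw}^2}{\xi^2-H_{xw}^2}\Big)-\frac{\xi H_{xy}}{\xi^2-H_{xy}^2}.$$
- [11, Section 4] Let $H$ be the symmetrisation of an $N\times M$ matrix of fixed aspect ratio. Suppose that its entries are independent and centred, have variance $1/\sqrt{NM}$, and are bounded by a deterministic $o(1)$. Then the spectral radius of $B$ is at most $1+o(1)$ whp.

Take $H=(A^0-\bar A)/\sqrt R$. After rescaling, the second fact shows that whp the spectral radius of $B$ is at most $(b_+b_-)^{1/4}+o(1)$. This is less than $\xi:=(b_+'b_-')^{1/4}$. The entries of $H$ are $O(R^{-1/2})$, so $Q$ is nonsingular on $[\xi,\infty)$. Since $Q$ tends to the identity at infinity, $Q(\xi)$ is positive definite.

Now restrict $\xi Q(\xi)$ to the complement $U$ of $S$. For $x\in U$ of type $s$, we have $\sum_yH_{xy}^2\le b_s'$ and $\sum_y|H_{xy}|^3=o(1)$. Bounding the error matrix by its absolute row sums gives

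$$H_U\preceq\operatorname{diag}(\xi+b_s'/\xi)+o(1).$$

As $H_U$ is bipartite, and $A=A^0$ on $U$, it follows that

$$\|(A-\bar A)_U\|^2/R\le(\xi+b_+'/\xi)(\xi+b_-'/\xi)+o(1)=\Lambda_0'+o(1).\tag{11}$$

If $L\ll R$, then $S$ is empty whp by (8), and (11) already proves Theorem 1(ii). Passing to subsequences, we may assume from now on that $L/R$ is bounded below. Then $h\ge1$ and $R=O(\log M)$.

### 4.4. Near the exceptional set

Fix an integer $r\ge2$, and let $V$ be the set of vertices within distance $r$ of $S$ in $G$. The degrees of $G$ are $O(R)$, so (8) gives $|V|\le M/R^{10}$ whp.

**The graph on $V$ is a forest plus a matching.** For $k\le M/R^{10}$, the probability that some $k$ vertices span at least $6k/5$ edges of $G^0$ is at most

$$(en/k)^k(ekf)^{6k/5}=\big[O(q^{6/5}(k/n)^{1/5})\big]^k=\big[O(R^{-4/5})\big]^k .$$

These bounds sum to $o(1)$. So whp every nonempty subgraph on $V$ has fewer than $6/5$ edges per vertex.

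Such a graph has either a vertex of degree at most one, or two adjacent vertices of degree two. Otherwise its number of vertices, which equals $\sum_{xy}(1/\deg x+1/\deg y)$, would be at most $5/6$ of its number of edges.

Remove that vertex or pair, and decompose the rest by induction. Put the edge within the pair into the matching. Attach the other removed edges to the forest as pendant edges. This yields a forest $F$ and a matching, and the weighted matching has norm at most $\zeta$.

**Heavy vertices are locally few.** Suppose $L\ll R^{h+1}$. Let $k=\lceil\kappa_0L/R\rceil$ for a large constant $\kappa_0$, so that $k=o(R^h)$. If a ball of radius $r$ in $G^0$ contains $2k$ heavy vertices, then $G^0$ contains a tree with at most $rk+1$ vertices, of which $k$ are heavy and of one type $s$.

By Cayley's formula, the expected number of trees of this size, with $k$ marked vertices of one type, is at most

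$$\sum_{j\le rk+1}\binom nj j^{j-2}f^{j-1}2^j\le n\,q^{O(k)} .$$

Condition on the presence of one such tree. Its edges contribute $O(k)=o(kR)$ to the total of the $k$ sums that define heaviness. The remaining terms are independent, because the marked vertices have the same type. Their means add up to at most $k\sigma^2d_s$. By (5), all the marked vertices are heavy with probability at most $e^{-\Omega(kR\ell)}$.

Since $kR\ell\ge\kappa_0\log M$, the product $nq^{O(k)}e^{-\Omega(kR\ell)}$ tends to zero for large $\kappa_0$. So whp every ball of radius $r$ contains at most $2k=o(R^h)$ heavy vertices.

**The norm on $V$.** Root each component of $F$, and identify $F$ with its weighted adjacency matrix. For $i=1,\dots,r$, obtain $F_i$ by deleting the edges from generation $g$ to generation $g+1$ whenever $g\equiv i\pmod r$. Then $\sum_iF_i=(r-1)F$.

Each component of $F_i$ has height less than $r$, so it contains $o(R^h)$ heavy vertices. Its other vertices satisfy $\sum_yA_{xy}^2\le b_s'R$, because the rows of $\bar A$ have length $o(1)$. Appendix A shows that such a tree has norm at most $z\sqrt R$, for any fixed $z>\sqrt{\Lambda_h'}$. The signs of the weights play no role, so whp the entrywise modulus of $A_V$ obeys

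$$\big\|\,|A|_V\big\|\le\frac r{r-1}\,z\sqrt R+\zeta .\tag{12}$$

With no condition on $L$, we apply Appendix A with $h=0$ and with $a_s+\varepsilon$ in place of $b_s'$. Every vertex then satisfies the hypothesis. Letting $\varepsilon$ be small in this application gives (12) for any fixed $z>\sqrt{\Lambda_\infty}$.

### 4.5. Gluing the two bounds

Set $\varphi_x=\frac\pi2\min(1,\operatorname{dist}_G(x,S)/r)$. Let $\chi_1$ and $\chi_2$ be the diagonal matrices with entries $\cos\varphi_x$ and $\sin\varphi_x$. They are supported in $V$ and $U$ respectively, and

$$A=\chi_1A\chi_1+\chi_2A\chi_2+\mathcal E,\qquad\mathcal E_{xy}=A_{xy}\,[1-\cos(\varphi_x-\varphi_y)] .$$

The matrix $\mathcal E$ is supported in $V\times V$, and $|\mathcal E_{xy}|\le2r^{-2}|A_{xy}|$. By (12), $\|\mathcal E\|=O(\sqrt R/r^2)$, with a constant independent of $r$. Since $\chi_2=1$ outside $V$, we also have

$$\|\bar A-\chi_2\bar A\chi_2\|=O\big(q\sqrt{|V|/M}\big)=o(1).$$

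Given $\varepsilon'>0$, take $\varepsilon$ small, $z$ close to its lower limit and $r$ large. Combine (11) and (12) with $\chi_1^2+\chi_2^2=1$. We find that whp, for every unit vector $\psi$,

$$\frac{\psi^T(A-\bar A)\psi}{\sqrt R}\le\sqrt{\Lambda_0}+\big(\sqrt{\Lambda_h}-\sqrt{\Lambda_0}\big)\sum_{x\in V}\psi_x^2+\varepsilon' .\tag{13}$$

The largest eigenvalue of $A-\bar A$ is $\|W\|$, so Theorem 1(ii) follows. ∎

## 5. The largest eigenvalue and the density of the top eigenvector's components

We now prove Theorem 2. Put $\hat W=W/(\sigma\sqrt q)$ and $\hat v=v/\sqrt M$. Let $\mu_M$ be the spectral measure of $J/\lambda_*$ at the vector $e_M$.

When $\theta$ stays bounded, we compare with the *Gaussian model*, in which $\hat W$ is replaced by a matrix $\mathcal G$ of independent $\mathcal N(0,1/\sqrt{NM})$ entries. For that model, [6] proves that $\lambda_1/\lambda_*\to1$. If $\lim\theta>1$, it also proves that this eigenvalue is isolated and that $(e_M^T\hat v)^2-\rho^2\to0$.

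Appendix B shows that the moments of $\mu_M$ have the same limits in both models. When $\theta\to\infty$, it shows that they all tend to $1$. In every case, therefore,

$$\mu_M\to\mu,\qquad\operatorname{supp}\mu\subset[0,1].\tag{14}$$

If $\lim\theta>1$, then $\mu$ has an isolated atom at $1$, of mass $\lim\rho^2$.

**The eigenvalue.** The lower bound in (4) follows from Theorem 1 and from this atom. If $\lim\theta\le1$ the atom is not needed, since then $\lambda_*/R\to\Lambda_0\le\Lambda_h$.

For the upper bound, (1) and $qm\le\sqrt{\lambda_*}$ give

$$\sqrt{\lambda_1}=|X\hat v|\le\|W\|+\sqrt{\lambda_*}\,|e_M^T\hat v| .$$

Suppose that $\lambda_1\ge(1+\varepsilon)\max(\lambda_*,\Lambda_hR)$. By Theorem 1, $|e_M^T\hat v|$ is then bounded away from zero. So is $\mu_M([1+\varepsilon,\infty))$, and by (14) this has vanishing probability. This proves (4). The statements about $\lambda_2$ follow from Theorem 1.

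**Case (b).** Here $\lambda_1/\lambda_*$ stays above $1+\varepsilon$ for some $\varepsilon>0$, so (14) gives $e_M^T\hat v\to0$. The unit top eigenvector $\psi$ of $A$ has column block $\hat v/\sqrt2$. Hence $\psi^T\bar A\psi=o(\sqrt R)$, and the left side of (13) tends to $\sqrt{\Lambda_h}$.

We also have $\Lambda_h>\Lambda_0$, because $\lambda_*\ge(\Lambda_0-o(1))R$. Thus (13) forces $\sum_{x\notin V}\psi_x^2=O(\varepsilon')$. Since $|V|=o(M)$ and $\varepsilon'$ is arbitrary, (b) follows.

**Case (a), with $\theta$ bounded.** Now $\lim\theta>1$, and $\lambda_2\le(1-\varepsilon)\lambda_*$ whp for some $\varepsilon>0$. By (14), $e_M^T\hat v-\rho\to0$. For fixed $k$, with $\mathbf 1$ the all-ones vector,

$$M^{-1/2}\,\big|(J/\lambda_*)^k\mathbf 1-\rho v\big|\le(1-\varepsilon)^k+o(1).\tag{15}$$

In the Gaussian model, the law of $J$ is invariant under the rotations that fix $\mathbf 1$. The empirical moments of the components of $(J/\lambda_*)^k\mathbf 1$ therefore converge to those of $\mathcal N(\nu_k,\nu_{2k}-\nu_k^2)$, where $\nu_k=\int x^k\,\mathrm d\mu$. By Appendix B, the same holds in our model.

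As $k\to\infty$ we have $\nu_k\to\lim\rho^2$. So (15) shows that $T(u)$ is asymptotically $\mathcal N(\rho,1-\rho^2)$.

**Case (a), with $\theta\to\infty$.** Let $\hat A=A/(\sigma\sqrt q)$, and let $\hat H$ be the symmetrisation of $\hat W$. Put $e=(e_N,e_M)/\sqrt2$ and $y=e+\hat He/\theta$. Direct multiplication gives

$$(\hat A-\theta)y=\hat H^2e/\theta+(e_N^T\hat We_M)\,e .$$

By Appendix B, $|\hat He|$ and $|\hat H^2e|$ are bounded in probability, and $e_N^T\hat We_M\to0$. The right side therefore has norm $o(1)$.

Since $\lambda_*\sim\sigma^2q\theta^2$, all eigenvalues of $\hat A$ except the largest are at most $\|\hat W\|\le(1-\varepsilon)\theta$, for some $\varepsilon>0$. So the component of $y$ orthogonal to the top eigenvector has norm $o(1/\theta)$.

The column block of $\sqrt2\,y$ is $e_M+\hat W^Te_N/\theta$, which has norm $1+o(1/\theta)$. Consequently

$$\big|\theta\sqrt\alpha\,(v-\mathbf 1)-\sqrt{\alpha M}\,\hat W^Te_N\big|=o(\sqrt M).\tag{16}$$

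The components of $\sqrt{\alpha M}\,\mathcal G^Te_N$ are independent standard Gaussians. By Appendix B, those of $\sqrt{\alpha M}\,\hat W^Te_N$ have the same limiting empirical distribution. Finally, $1-\rho^2\sim1/(\alpha\theta^2)$ and $1-\rho=o(1/\theta)$. This proves (a). ∎

## 6. The dense limit

In [1], the limit $M\to\infty$ is taken before $q\to\infty$. This order of limits falls under step $\infty$. Indeed, a statement that failed in the iterated limit would fail along a sequence $q\to\infty$ with $M$ as large as we wish. The rescaling of the weights by $1/q$ used there only divides $J$ by $q^2$.

### 6.1. A fixed weight distribution

Let $p(K)$ be fixed and bounded, with $m>0$, and let $\zeta$ be the essential supremum of $|K|$. Then $\theta\to\infty$ and $\lambda_*\sim m^2q^2$. In the order of limits of [1], and under (A2), Theorem 2 gives

$$\lambda_1\sim\max\big\{m^2q^2,\ \zeta^2(\sqrt R+\sqrt C)^2\big\}.$$

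The predictions $\lambda_1\sim m^2q^2$ and $T(u)=\delta(u-1)$ of [1] are thus correct when $\zeta(\sqrt R+\sqrt C)\le(1-\varepsilon)mq$. Both fail when $\zeta(\sqrt R+\sqrt C)\ge(1+\varepsilon)mq$. In that case the gap assumed in [1] closes, and $T(u)\to\delta(u)$.

On a finite step $h\ge1$ with $R=C\gg q$, the matrix (2) is a path on $h+1$ sites with couplings $\zeta$. The threshold is then

$$mq=2\zeta\sqrt R\,\cos\frac\pi{h+2}.\tag{17}$$

For example, if $R=(\log M)^\gamma$ with $0<\gamma<1$ and $1/\gamma$ not an integer, then $h=\lfloor1/\gamma\rfloor$.

### 6.2. A weak mean

Now let $\theta$ stay bounded. Take $\alpha=1$ and $R=C\asymp q$, and put $\kappa=\lim\zeta^2R/(\sigma^2q)>1$. Step $h\ge1$ is the range

$$(\log M)^{1/(h+1)}\ll q\ll(\log M)^{1/h}.$$

The detachment threshold $\theta_h\ge1$ is determined by $\Lambda_h=b_\pm(\theta_h+1/\theta_h)^2$.

To compute it, take $\theta>1$ and eliminate the sites of (2) from infinity towards the root. The Schur complements are

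$$\omega_0=\theta,\qquad\omega_j=\theta+\theta^{-1}-\kappa/\omega_{j-1}.$$

We have $\theta>\theta_h$ exactly when $\omega_1,\dots,\omega_h$ are all positive. As long as its predecessors are positive, each $\omega_j$ increases strictly with $\theta$.

Write $\kappa=1/\cos^2\phi$ with $0<\phi<\pi/2$. At $\theta=1$ the recursion is solved by $\omega_j=\cos((j+1)\phi)/(\cos\phi\cos j\phi)$. The dense threshold $\theta_h=1$ therefore survives on step $h\ge1$ if and only if

$$\kappa\le1\Big/\cos^2\frac\pi{2h+2}.\tag{18}$$

For every $\kappa>1$ this fails when $h$ is large.

Weights of modulus one with $R=2q$ and $q\ll M$ have $\kappa=2$. The recursion then gives the following values.

| step $h$ | $0$ | $1$ | $2$ | $3$ | $\infty$ |
|---|---|---|---|---|---|
| $\lim\lambda_2/q$ | $4$ | $4$ | $2+2\sqrt2$ | $5.67\ldots$ | $8$ |
| $\theta_h^2$ | $1$ | $1$ | $1+\sqrt2$ | $3.38\ldots$ | $3+2\sqrt2$ |

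Here $\theta_3^2$ is the real root of $x^3-3x^2-x-1$. At the threshold, the squared overlap changes from $0$ to $1-\theta_h^{-2}$, so it jumps whenever $\theta_h>1$.

Theorem 1 does not restrict $\theta$, so the row for $\lambda_2/q$ also gives $\lim\|W\|^2/q$ for $K\equiv1$. This identifies the exact constant in the Feige–Ofek bound for a bipartite random graph trimmed at twice its mean degree.

### 6.3. No cutoffs, and the conjectured Gaussian law

**Corollary 3.** *Let $X=Y$, with $p(K)$ as in section 6.1. Let $q\to\infty$, and let $\sigma^2$ have a positive limit. Fix $0<\varepsilon<1/2$, and put*

$$q_c=\frac\zeta m\sqrt{\frac{2\log M}{\log\log M}} .$$

*If $q\ge(1+\varepsilon)q_c$, then the empirical distribution of $(m\sqrt{\alpha q}/\sigma)(v_j-1)$ converges to $\mathcal N(0,1)$. If $q\le(1-\varepsilon)q_c$, then $M^{-1}\sum_jv_j\to0$.*

*Proof.* In the first case, trim at $R=C=\lfloor(1-\varepsilon)m^2q^2/\zeta^2\rfloor$. A given degree exceeds $R$ with probability at most

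$$(O(q)/R)^R=e^{-(1+o(1))R\log q}\le M^{-(1-\varepsilon)(1+\varepsilon)^2+o(1)}=o(1/M).$$

So whp nothing is trimmed. Since $L=O(R)$, Theorem 1(ii) with $h=1$ gives $\|W\|^2\le(1+o(1))\zeta^2R\le(1-\varepsilon/2)\lambda_*$. This is the only bound on the norm used in deriving (16), and the claim follows.

In the second case, put $k=\lceil(1+\varepsilon)m^2q^2/\zeta^2\rceil$. For fixed $\varepsilon'>0$, a given row has $k$ entries of modulus greater than $\zeta-\varepsilon'$ with probability at least $e^{-(1+o(1))k\log q}\gg1/M$. The rows are independent, so whp $\lambda_1\ge k(\zeta-\varepsilon')^2$. For small $\varepsilon'$ this is at least $(1+\varepsilon/2)\lambda_*$. The overlap then vanishes by (14), which also holds for $Y$. ∎

At $q=\alpha M$, for nonconstant $K$, the scale factor is $\alpha\sqrt M\,(\langle K^2\rangle/\langle K\rangle^2-1)^{-1/2}$. This is the law conjectured in section 7 of [1], in the sense of weak convergence. For $K\equiv1$, the value $q_c$ is the point where the two terms in the formula of [9] cross.

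## 7. Summary and conclusions

For bounded weights and diverging connectivity, we have shown that the spectral edge of a capped diluted Wishart matrix is set by the deepest tree of nested hubs that the matrix contains. This gives the exact detachment threshold on each step $h\ge1$. Above it, the dense formulas for the top eigenpair are valid. When their eigenvalue falls below the edge, the top eigenvector localises and loses its overlap with the signal.

In the windows $L\asymp R^h$, Theorem 1 only places the edge between $\Lambda_{h-1}R$ and $\Lambda_hR$, and we have not computed the crossover. Fixed $q$ and unbounded weights are also outside our results.

The higher steps require $\log M\gg R^h$. They constrain the large-size limit, and do not conflict with the simulations in [1], where $\log M$ is much smaller than $R$.

## Appendix A. Upper bound for the norm of a shallow tree

Fix $r$, a finite $h\ge0$, and $z>\sqrt{\Lambda_h'}$. Consider a sequence of rooted trees, indexed by $M$, of height at most $r$. They have alternating types, degrees at most $D_s$, and weights of modulus at most $\zeta$. Call a vertex $x$ of type $s$ *bad* if $\sum_yA_{xy}^2>b_s'R$. We show that if there are $o(R^h)$ bad vertices, then the norm is less than $z\sqrt R$ for large $M$.

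For $0\le j\le h$, let $\gamma_j^s>0$ be the $(0,0)$ entry of $(z-\mathcal J_j^s)^{-1}$, with $b'$ in place of $b$. Schur's formula gives

$$1/\gamma_0^s=z-b_s'\gamma_0^{-s},\qquad1/\gamma_j^s=z-a_s\gamma_{j-1}^{-s}\quad(j\ge1).$$

Gaussian elimination of $z-A/\sqrt R$, starting from the leaves, produces the pivots

$$\omega_x=z-\sum_{y\text{ child of }x}\frac{A_{xy}^2}{R\,\omega_y}.$$

The spectrum of a tree is symmetric, so it suffices to show that all pivots are positive.

We prove the following by induction on the height, for all $0\le j\le h$ at once. *If a sequence of trees has $o(R^j)$ bad vertices and roots of type $s$, then all pivots are eventually positive, and $\liminf\omega_{\rm root}\ge1/\gamma_j^s$.* Since this concerns every sequence, it holds uniformly over subtrees that share a bound $o(R^j)$.

For height zero, $\omega_{\rm root}=z\ge1/\gamma_j^s$. For the inductive step with $j=0$, there are eventually no bad vertices, so

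$$\omega_{\rm root}\ge z-b_s'\gamma_0^{-s}-o(1)=1/\gamma_0^s-o(1).$$

For $j\ge1$, let the number of bad vertices be at most $\delta R^j$, where $0<\delta\to0$. At most $\sqrt\delta R$ children of the root have more than $\sqrt\delta R^{j-1}$ bad vertices in their subtrees. By the inductive hypothesis with index $j$, these children contribute at most $\sqrt\delta\,\zeta^2(\gamma_j^{-s}+o(1))=o(1)$ to the sum.

By the hypothesis with index $j-1$, the other children contribute at most $a_s\gamma_{j-1}^{-s}+o(1)$. Hence $\omega_{\rm root}\ge1/\gamma_j^s-o(1)$. ∎

## Appendix B. Performing the averages in section 5

Let $\tau$ be a fixed tree whose vertices are alternately of row and column type. For an $N\times M$ matrix $Z$, put

$$\Phi_\tau(Z)=\frac1M\sum_\phi\prod_{ij\in\tau}Z_{\phi(i)\phi(j)},$$

where $\phi$ runs over all type-preserving labellings, injective or not. We show that $\Phi_\tau(\hat W)$ and $\Phi_\tau(\mathcal G)$ converge in probability to the same constant.

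**Independent entries.** Let $Z$ be $\mathcal G$ or $(Y-\bar X)/(\sigma\sqrt q)$. Its entries are independent and centred, with variance $1/\sqrt{NM}$. Their higher absolute moments are $o(1/M)$, since $q\to\infty$.

Group the labellings by their pattern of coincidences. The image of $\tau$ is a connected graph, with $n_v$ vertices and $n_e\ge n_v-1$ distinct edges. A pattern contributes to the mean only if each edge is covered at least twice, and it then contributes $O(M^{n_v-1-n_e})$. This is $o(1)$ unless the image is a tree with each edge covered exactly twice. The surviving terms depend only on the variance, so the two limits agree.

The variance of $\Phi_\tau$ involves only pairs of images that share an edge. Their union is connected, so the same count bounds the variance by $O(1/M)$.

**The constrained matrix.** The entries of both $W$ and $Y-\bar X$ are bounded in modulus by $\zeta(c^0_{ij}+f)$. A term of $\Phi_\tau$ differs between the two matrices only if some vertex $i$ of $\tau$ is mapped into $S$.

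Let $\tau_i$ consist of two copies of $\tau$ glued at $i$. Every fixed positive integer moment of $c^0_{ij}+f$ is $O(q/M)$, so the same count gives $\langle\Phi_{\tau_i}(c^0+f)\rangle\le q^{O(1)}$. By the Cauchy–Schwarz inequality and (8),

$$\big\langle|\Phi_\tau(W)-\Phi_\tau(Y-\bar X)|\big\rangle\le O(1)\sum_i\Big[\frac{\langle|S|\rangle}M\,\big\langle\Phi_{\tau_i}(c^0+f)\big\rangle\Big]^{1/2}\le q^{O(1)}e^{-\Omega(R)}\to0 .$$

**Consequences.** Expand $X/(\sigma\sqrt q)=\hat W+\theta e_Ne_M^T$. The vector $(J/\sigma^2q)^k\mathbf 1$ becomes a linear combination of $\mathbf 1,\ \hat W^T\mathbf 1,\ \hat W^T\hat W\mathbf 1,\dots$. Its coefficients are polynomials in $\theta$ and in the $\Phi_\tau(\hat W)$ for paths $\tau$. The joint empirical moments of these vectors are again of the form $\Phi_\tau(\hat W)$.

For bounded $\theta$, the moments of $\mu_M$ and the empirical moments of $(J/\lambda_*)^k\mathbf 1$ therefore have the same limits as in the Gaussian model. For $\theta\to\infty$, the term containing no factor $\hat W$ dominates, and every moment of $\mu_M$ tends to $1$. The quantities $e_N^T\hat We_M$, $|\hat He|^2$ and $|\hat H^2e|^2$ are linear combinations of the $\Phi_\tau(\hat W)$, so they too have their Gaussian limits.

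Finally, by rotational invariance of $\mathcal G$, the spectral measure of $\hat W^T\hat W$ at $e_M$ converges to the Marchenko–Pastur law with upper edge $2+\alpha+\alpha^{-1}$. That law has positive density just below its edge. So whp $W^TW$ has at least three eigenvalues above $(\Lambda_0-\varepsilon)R$. Since $\bar X$ has rank at most one, $\lambda_2\ge(\Lambda_0-\varepsilon)R$. This is Theorem 1(i) for $h=0$. ∎
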